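# Verifying Binary Neural Networks Within a Fourth-Root Radius Factor Using Sparse Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much robustness radius is lost when a Binary Neural Network (BNN) is verified by convex relaxation. Yang et al. (2025) proved that their sparse first-order semidefinite relaxation is never worse than the standard linear one. We strengthen their relaxation without enlarging its semidefinite blocks. On every network, the new bound dominates both theirs and the ideal single-neuron bound. For one hidden layer with $n_0$ inputs and $n_1$ neurons, it loses a factor arbitrarily close to $2$ in value and a factor $O(\min\{n_0^{1/4},n_1^{1/6}\})$ in $\|\cdot\|_2$ radius. A similar guarantee holds for $\|\cdot\|_\infty$. The earlier relaxation can lose $\Omega(\sqrt{n_0/\log n_0})$ in radius, even when given every valid quadratic inequality on a bounded number of neurons. The exponent $1/4$ is optimal under the bipartite planted clique conjecture, and the factor $2$ is optimal unless P = NP.

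## 1 Introduction

BNNs use weights in $\{-1,0,1\}$ and sign activations, which makes them cheap to run on small devices. A small change of the input can nevertheless flip many neurons and alter the prediction. Excluding this is computationally hard, so scalable verifiers compute a lower bound on the classification score from a convex relaxation.

Yang et al. (2025) introduced Semidefinite Programming (SDP) relaxations for this task. They add redundant quadratic constraints, called tautologies, to a polynomial encoding of the network. Their main result, Theorem 4.1, states that for affine objectives

$$\tau^1_{\rm tighter,cs}=\tau^1_{\rm tighter}\ \ge\ \max\{\tau^1,\tau_{\rm LP}\},\tag{1}$$

and that for depth at least two, some objective makes the inequality with $\tau^1$ strict. Here $\tau^1$ is the plain first-order SDP bound, $\tau_{\rm LP}$ is the standard Linear Programming (LP) bound, and "cs" marks the sparse version.

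Inequality (1) orders the relaxations, but it does not relate their error to the true robustness of the network. We give a stronger relaxation with the same sparsity and prove such a relation.

### 1.1 Contribution

- **A stronger bound.** We construct a first-order bound $\tau^1_{\rm sv}$ that dominates $\tau^1_{\rm tighter}$ and the ideal single-neuron relaxation at every depth. Its main ingredient is a system of *support-vector constraints*, which costs one scalar variable and one linear inequality per neuron.
- **A worst-case guarantee.** Every feasible solution can be rounded to a true attack on the first hidden layer (Theorems 4.1 and 4.2). To our knowledge, no such guarantee was known for a BNN relaxation.
- **A polynomial separation.** At every depth there are networks on which the new bound certifies a radius $\Omega(n_0^{1/4}/\log n_0)$ times larger than the earlier bounds do. This holds in both norms (Theorem 3.1 and Corollary 4.3).
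- **Matching hardness.** Under the assumptions in the abstract, no polynomial-time verifier improves the exponent $1/4$ or the factor $2$. No end-to-end guarantee of this kind is possible for two or more hidden layers (Theorem 5.1).

For one hidden layer and $\|\cdot\|_2$ attacks, the worst-case radius factors, in the sense of Definition 2.1, are as follows.

| Bound | In terms of $n_0$ | In terms of $n_1$ |
|---|---|---|
| $\tau^1_{\rm tighter}$, even with all quadratic cuts on $O(1)$ neurons | $\Omega(n_0^{1/2}/\sqrt{\log n_0})$ | $\Omega(n_1^{1/4}/\sqrt{\log n_1})$ |
| $\tau^1_{\rm sv}$ | $O(n_0^{1/4})$ | $O(n_1^{1/6})$ |
| Any polynomial-time bound (conditionally) | not $O(n_0^{1/4-\gamma})$ for any $\gamma>0$ | – |

### 1.2 Related works

**BNN verification:** Han and Gómez (2021) described the convex hull of one binarized neuron, and Lubczyk and Neto (2024) treated pairs. Kim and Luedtke (2025) extended the single-neuron description to nonzero biases and generated valid inequalities on one or two neurons, layer by layer. Theorem 3.1 limits all cuts of these types at once.

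**SDP-based verification methods:** For ReLU networks, Lan et al. (2022) tighten SDPs with products of linear constraints, a technique of McCormick (1976) and Sherali and Adams (1990). Our comparison with the single-neuron hull is a routine use of this technique and of the disjunctive argument of Balas (1985). Zhang (2020) and Azuma et al. (2026) prove exactness of ReLU relaxations under structural conditions.

**Large values of linear maps:** Our constraints combine the support-vector representation of a maximum-margin separator (Boser et al., 1992) with the Halász–Montgomery idea of bounding large values through a Gram matrix (see Guth, 2025). Chan et al. (2016) and Guth et al. (2023) balance the rows of a matrix, used as test directions, against a spectral bound. Hopkins and Tiegel (2026) approximate the $2\to s$ norm in dimension $d$ within $d^{1/4-1/(2s)}$ for even $s$. Those algorithms estimate norms, whereas we need to preserve the probability of each individual threshold crossing.

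Our rounding borrows division by a uniform variable from priority sampling (Duffield et al., 2007). Trading margin for a small fraction of the points also appears in Karnin et al. (2012).

### 1.3 Notations and preliminaries

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Logarithms are natural unless indicated. The space of polynomials of degree at most two is $\mathbb R[x]_2$. Throughout, $q\in\{2,\infty\}$, with $1/\infty=0$, and $\sigma$ ranges over $\{-1,1\}$.

## 2 Main ingredients

### 2.1 Binary Neural Networks

A BNN has an input $x_0\in\mathbb R^{n_0}$ and hidden layers $x_i\in\{-1,1\}^{n_i}$ for $i\in[L]$. Neuron $(i,j)$ outputs the sign of

$$s_{ij}(x_{i-1})=\langle w_{ij},x_{i-1}\rangle+b_{ij},\qquad w_{ij}\in\{-1,0,1\}^{n_{i-1}}\setminus\{0\},\quad b_{ij}\in\mathbb R.$$

As in the encoding of Yang et al., both outputs are allowed when $s_{ij}=0$. We fix a reference input $\bar x_0$ and a corresponding forward pass $\bar x_1,\dots,\bar x_L$.

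### 2.2 Problem formulation

Let $B=\{x_0:\|x_0-\bar x_0\|_q\le\varepsilon\}$ with $\varepsilon>0$. For an affine objective $f$, the verification problem is

$$\tau(\varepsilon)=\min_{S(\varepsilon)}f,\qquad S(\varepsilon)=\{x:\ x_0\in B,\ x_{i,j}^2=1,\ x_{i,j}s_{ij}\ge0\ \text{ for } i\in[L],\ j\in[n_i]\}.$$

For adversarial robustness, $f$ is a difference of two class scores and depends only on $x_L$. A positive lower bound on $\tau(\varepsilon)$ is a certificate.

**Definition 2.1.** Let $f$ depend only on hidden variables, and let $f_{\max}$ be its maximum over all sign vectors. A lower bound $\hat\tau(\varepsilon)\le\tau(\varepsilon)$ has *quality* $(c,R)$ if

$$c\,\big(f_{\max}-\hat\tau(\varepsilon)\big)\ \le\ f_{\max}-\tau(R\varepsilon).$$

Thus any loss of score that the bound fails to exclude at radius $\varepsilon$ is achieved, up to the factor $c$, by a true attack of radius $R\varepsilon$. Quality $(1,1)$ means exactness. We call $R$ the *radius factor*.

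### 2.3 Sparse first-order relaxations

Let $g_B$ be $\varepsilon^2-\|x_0-\bar x_0\|_2^2$ if $q=2$, and the family $\varepsilon^2-(x_{0,l}-\bar x_{0,l})^2$, $l\in[n_0]$, if $q=\infty$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on $\mathbb R[x]_2$ such that

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}\ell^2\ge0\ \ (\ell\text{ affine}),\qquad \tilde{\mathbb E}x_{i,j}^2=1\ \ (i\ge1),\qquad\tilde{\mathbb E}g_B\ge0 .$$

A first-order relaxation minimizes $\tilde{\mathbb E}f$, and *imposing* $g\ge0$ means requiring $\tilde{\mathbb E}g\ge0$. This is the moment form. By weak duality, our upper bounds on earlier relaxations also hold for their sum-of-squares forms.

Put $D_0=\bar x_0+[-\varepsilon,\varepsilon]^{n_0}$ and $D_i=\{-1,1\}^{n_i}$ for $i\geq1$. The bound $\tau^1$ imposes $x_{i,j}s_{ij}\ge0$. The bound $\tau^1_{\rm tighter}$ imposes, for all $i,j,\sigma$,

$$(1+\sigma x_{i,j})\,\sigma s_{ij}\ge0,\qquad(1+\sigma x_{i,j})\Big(\max_{D_{i-1}}\sigma s_{ij}-\sigma s_{ij}\Big)\ge0.\tag{2}$$

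The sparse version of a relaxation requires positive semidefiniteness only for the moment matrices of the following subsets of variables:

- $\{x_{0,l}\}\cup x_1$ for $l\in[n_0]$;
- $x_i\cup x_{i+1}$ for $1\le i\le L-2$;
- $x_{L-1}\cup\{x_{L,j}\}$ for $j\in[n_L]$, when $L\ge2$.

These subsets have the running intersection property (Yang et al., 2025, Appendix A.4).

## 3 Comparison of existing bounds with the true radius

The graph of neuron $(i,j)$ is

$$\Gamma_{ij}=\{(y,\sigma)\in D_{i-1}\times\{-1,1\}:\sigma s_{ij}(y)\ge0\}.$$

The ideal single-neuron bound $\tau_{\rm hull}$ minimizes $f$ subject to $x_0\in B$ and $(x_{i-1},x_{i,j})\in\operatorname{conv}\Gamma_{ij}$ for all $i,j$. The neuron inequalities of the standard LP are valid on these graphs, so $\tau_{\rm hull}\ge\tau_{\rm LP}$.

We also consider a much larger family of cuts. Let $\tau^1_{k\text{-loc}}$ impose every inequality of degree at most two that is valid on $S(\varepsilon)$ and involves at most $k$ hidden neurons. These inequalities may involve all the input variables.

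**Theorem 3.1.** *Let $L\ge1$, $k\ge2$, $A\ge5$ and $d$ be integers. Put $m=1000Akd^2$ and $\varepsilon_0=d^{1/q}$, and assume $d\ge500\log m$. There is a BNN with $n_0=d$, $n_1=\dots=n_L=m$ and first-layer weights $\pm1$ such that, for $\bar x_0=0$ and $f=4d-\frac12\sum_j(1-x_{L,j})$,*

$$\max\{\tau_{\rm hull},\tau^1_{\rm tighter}\}\le\tau^1_{k\text{-loc}}\le-(A-4)d\qquad\text{for all }\varepsilon\ge\varepsilon_0,$$

*whereas*

$$\tau(\varepsilon)>3d\qquad\text{for all }\varepsilon\le\frac{\varepsilon_0}{12}\sqrt{\frac d{\log m}}.$$

*Sketch of proof.* The first layer is random and the other layers copy it. Flipping $d$ neurons at once needs a large perturbation. However, there is a pseudo-expectation that flips $Ad$ neurons and agrees on any $k$ of them with a true distribution of small attacks. Appendix A.1 gives the full proof. ∎

Taking $A\ge1/c$ shows that, for any constant $c>0$, these bounds need a radius factor $\Omega(\sqrt{n_0/\log n_0})$. To do better, a first-order relaxation needs constraints that couple many neurons.

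## 4 Tightening the first-order relaxation with support vectors

**Neuron constraints.** Let $P^\sigma_{ij}=\operatorname{conv}\{y:(y,\sigma)\in\Gamma_{ij}\}$. This polytope is described by the $2n_{i-1}$ inequalities of the box $\operatorname{conv}D_{i-1}$ and by one threshold inequality (see Appendix A.2). For each of these inequalities $\ell\ge0$, we impose

$$(1+\sigma x_{i,j})\,\ell(x_{i-1})\ge0.\tag{3}$$

**Radii.** Put $r_0=\varepsilon n_0^{1/2-1/q}$. For $1\le i<L$, choose any $r_i>0$ such that

$$r_i^2-\|x_i-\bar x_i\|_2^2\ge0\tag{4}$$

holds on $S(\varepsilon)$, and impose (4). The choice $r_i=2\sqrt{n_i}$ is always admissible. For $i=0$, inequality (4) follows from $g_B\ge0$.

**Support-vector constraints.** Fix a layer $i$, and drop its index from the following notation. Write $d=n_{i-1}$, $m=n_i$ and

$$v=\frac{x_{i-1}-\bar x_{i-1}}{r_{i-1}},\qquad z_j=\frac{1-\bar x_{i,j}x_{i,j}}2,\qquad\beta_j=|s_{ij}(\bar x_{i-1})|.$$

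The variable $z_j$ indicates that neuron $j$ flips. When $\beta_j>0$, put $a_j=-r_{i-1}\bar x_{i,j}w_{ij}/\beta_j$. Then

$$\bar x_{i,j}s_{ij}=\beta_j(1-\langle a_j,v\rangle),\tag{5}$$

so a flip requires $\langle a_j,v\rangle\ge1$.

We distinguish two cases.

- In the *cube case*, $i=1$ and $q=\infty$. Set $\|\cdot\|_*=\sqrt d\,\|\cdot\|_\infty$ and $\kappa=\sqrt{2\log(2ed)}$. Let $\nu$ be the smallest fraction of nonzero entries in a row $w_{1j}$.
- Otherwise, set $\|\cdot\|_*=\|\cdot\|_2$ and $\kappa=\nu=1$.

For $i=1$, the region $B$ is $\{\|v\|_*\le1\}$ in both cases. Define

$$\rho=\min\big\{(d/\nu)^{1/4},\ d^{1/3},\ (m/\nu^2)^{1/6}\big\}\ge1,\qquad N=\{j:\beta_j>0,\ \|a_j\|_*\le\rho\}.$$

We introduce scalar variables $(\alpha_l)_{l\in N}$ and require

$$\alpha\ge0,\qquad\sum_{l\in N}\alpha_l\le1,\qquad\tilde{\mathbb E}z_j\le\sum_{l\in N}\alpha_l\big(2\langle a_j,a_l\rangle-1\big)_+\quad(j\in N).\tag{6}$$

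These scalars do not enter any semidefinite block.

Let $\tau^1_{\rm sv}$ be the first-order bound with (2), (3), (4) and (6) in every layer. For $\eta\in(0,\frac12)$, put

$$R_i=9\,\eta^{-3/2}\kappa\rho,$$

using the parameters of layer $i$.

**Theorem 4.1.** *For every BNN and $q\in\{2,\infty\}$, the following hold.*

*(i) For every affine $f$,*

$$\tau\ \ge\ \tau^1_{\rm sv,cs}=\tau^1_{\rm sv}\ \ge\ \max\{\tau^1_{\rm tighter},\tau_{\rm hull}\}\ \ge\ \max\{\tau^1,\tau_{\rm LP}\}.$$

*(ii) For every affine function $f$ of $x_1$ and every $\eta\in(0,\frac12)$, the bound $\tau^1_{\rm sv,cs}$ has quality $(\frac12-\eta,R_1)$.*

When $L=1$, part (ii) covers every adversarial objective. For fixed $\eta$, the radius factor is

$$R_1=O\big(\min\{n_0^{1/4},n_1^{1/6}\}\big)\qquad\text{if }q=2.$$

If $q=\infty$ and the rows have density bounded below, the same estimate holds with an extra factor $\sqrt{\log n_0}$. For arbitrary rows, $R_1=O(n_0^{1/3}\sqrt{\log n_0})$.

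Part (ii) follows from a rounding theorem that applies to every layer.

**Theorem 4.2.** *Let $\tilde{\mathbb E}$ be feasible for $\tau^1_{\rm sv}$, and let $i\in[L]$ and $\eta\in(0,\frac12)$. There is a random vector $V\in\mathbb R^{n_{i-1}}$ with $\|V\|_*\le R_i$ such that, for all $j$ and $\sigma$,*

$$\mathbb P\big[\sigma s_{ij}(\bar x_{i-1}+r_{i-1}V)>0\big]\ \ge\ \Big(\frac12-\eta\Big)\,\tilde{\mathbb E}\Big[\frac{1+\sigma x_{i,j}}2\Big].$$

The event is a strict inequality, so the attack does not depend on how ties are resolved.

**Corollary 4.3.** *On the networks of Theorem 3.1, of any depth, $\tau^1_{\rm sv,cs}(\varepsilon)>d$ whenever*

$$\varepsilon\le\frac{d^{1/4}}{1600\,\kappa\sqrt{\log m}}\ \varepsilon_0,$$

*where $\kappa$ is that of the first layer. The bounds $\tau_{\rm hull}$, $\tau^1_{\rm tighter}$ and $\tau^1_{k\text{-loc}}$ are negative for all $\varepsilon\ge\varepsilon_0$.*

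The proofs are in Appendices A.2 and A.3.

**Remark 4.1 (Harmful flips).** The guarantee can be measured from $f(\bar x)$ instead of $f_{\max}$. Write an affine function of $x_1$ as $f=f(\bar x)-\sum_jc_jz_j$. Since $\tilde{\mathbb E}z_j\geq0$, Theorem 4.2 gives

$$\tau^1_{\rm sv}(\varepsilon)\ge f(\bar x)-\big(\tfrac12-\eta\big)^{-1}\max_{S(R_1\varepsilon)}\sum_j(c_j)_+z_j .$$

**Remark 4.2 (Deep networks).** The radii can be computed in sequence. Let $K_i$ be the maximum of $\sum_j\tilde{\mathbb E}z_j$ in layer $i$ over the relaxation of the first $i$ layers. If $K_i>0$, then $r_i=2\sqrt{K_i}$ is admissible. By Theorem 4.2, some real perturbation $r_{i-1}V$ of $\bar x_{i-1}$ with $\|V\|_*\le R_i$ flips at least $(\frac12-\eta)K_i$ neurons of layer $i$. Each propagation step therefore has its own guarantee.

## 5 Optimality of the guarantee

We use one published theorem and one published conjecture.

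**Halfspace agreement** (Guruswami and Raghavendra, 2009). Fix $\gamma\in(0,\frac14)$. Given a list of labelled points in $\{-1,1\}^n$, it is NP-hard to distinguish the following cases: some affine halfspace classifies at least a fraction $1-\gamma$ correctly, or none classifies more than a fraction $\frac12+\gamma$ correctly.

**Bipartite planted clique conjecture** (Brennan and Bresler, 2020, Conjecture 2.3 of the arXiv version). Let $m$ and $d$ be polynomially related, and let $K=o(\sqrt m)$ and $K'=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error tending to zero, a uniform matrix in $\{-1,1\}^{m\times d}$ from one in which a random $K\times K'$ submatrix has been set to $1$.

**Theorem 5.1.** *Fix $q\in\{2,\infty\}$. Consider polynomial-time algorithms that return a lower bound on $\tau(\varepsilon)$ for affine functions of $x_L$.*

*(a) For $L=1$, under the bipartite planted clique conjecture, none has quality $(c,n_0^{1/4-\gamma})$ for constants $c>0$ and $\gamma\in(0,\frac14)$.*

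*(b) For $L=1$, unless P = NP, none has quality $(c,R)$ for a constant $c>\frac12$, however large $R$ is.*

*(c) For each $L\ge2$, unless P = NP, none has quality $(c,R)$ with $c>0$, however large $R$ is.*

*All three statements hold for first-layer weights $\pm1$.*

The proof is in Appendix A.4.

## 6 Conclusion and future works

Support-vector constraints reduce the worst-case $\|\cdot\|_2$ radius factor of the sparse first-order relaxation from at least $n_0^{1/2-o(1)}$ to $O(n_0^{1/4})$ for one hidden layer. They also give a polynomial improvement on some networks of every depth.

The results are asymptotic. The constants are large, and we have not run experiments. The rounding uses norm balls that are not clipped to a pixel range. We do not claim that the width exponent $1/6$ is optimal, nor the exponent $1/3$ for sparse rows under $\|\cdot\|_\infty$ attacks.

Since (6) is linear, it can also be added to mixed-integer formulations. Its effect there on trained networks remains to be measured.

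## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- G. Azuma, S. Kim and M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013, 2026.
- E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods*, 1985.
- B. Boser, I. Guyon and V. Vapnik. A training algorithm for optimal margin classifiers. *COLT*, 1992.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the approximability of sparse PCA. *COLT*, 2016.
- N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
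- R. Grone, C. Johnson, E. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 1984.
- V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- L. Guth. Large value estimates in number theory, harmonic analysis, and computational complexity. Preprint, 2025.
- L. Guth, D. Maldague and J. Urschel. Estimating the matrix $p\to q$ norm. arXiv:2311.07677, 2023.
- S. Han and A. Gómez. Single-neuron convexifications for binarized neural networks. Optimization Online, 2021.
- S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358; conference version in *COLT*, 2012.
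- W. Kim and J. Luedtke. On integer programming for the binarized neural network verification problem. arXiv:2510.01525, 2025.
- J. Lan, Y. Zheng and A. Lomuscio. Tight neural network verification via semidefinite relaxations and linear reformulations. *AAAI*, 2022.
- D. Lubczyk and J. Neto. Neuron pairs in binarized neural networks robustness verification via integer linear programming. *ISCO*, 2024.
- G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.*, 1976.
- H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- T. Wang, Q. Berthet and Y. Plan. Average-case hardness of RIP certification. *NeurIPS*, 2016.
- J. Yang, S. Đurašinović, J.-B. Lasserre, V. Magron and J. Zhao. Verifying properties of binary neural networks using sparse polynomial optimization. *ICLR*, 2025. arXiv:2405.17049.
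- R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2020.

## A Theoretical discussion

### A.1 Limits of local tautologies

**Lemma A.1.** *Let $u_1,\dots,u_m\in\mathbb R^d$, with $m\ge d$, have independent centred entries, each confined to an interval of length $2$. With probability at least $1-(\sqrt2/m)^d$,*

$$\Big\|\sum_{j\in J}u_j\Big\|_2\le d\sqrt{8\log m}\qquad\text{for all }J\subseteq[m]\text{ with }|J|=d.\tag{7}$$

*Proof.* Fix $J$, let $Y$ be a coordinate of the sum, and let $g$ be an independent standard Gaussian. By Hoeffding's lemma,

$$\mathbb Ee^{Y^2/(4d)}=\mathbb Ee^{gY/\sqrt{2d}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

The coordinates are independent, so Markov's inequality bounds the failure probability for $J$ by $2^{d/2}m^{-2d}$. There are at most $m^d$ sets $J$. ∎

*Proof of Theorem 3.1.*

*(i) The network.* Draw $u_1,\dots,u_m$ uniformly from $\{-1,1\}^d$. By Hoeffding's inequality, the property

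$$|\langle u_j,u_l\rangle|\le d/10\qquad(j\ne l)\tag{8}$$

fails with probability at most $m^2e^{-d/200}\le m^{-1/2}$. We may therefore fix vectors satisfying (7) and (8). Define

$$s_{1j}=d/4-\langle u_j,x_0\rangle,\qquad s_{ij}=x_{i-1,j}\quad(i\ge2).$$

On $S(\varepsilon)$ all hidden layers coincide, and we write $x_{i,j}=1-2z_j$. Then $f=4d-\sum_jz_j$.

Each constraint in (2) involves at most two hidden neurons. The same is true of the linear inequalities describing $\operatorname{conv}\Gamma_{ij}$, since for $i\ge2$ these are box inequalities and $x_{i,j}=x_{i-1,j}$. Also, every pseudo-expectation has $\tilde{\mathbb E}x_0\in B$ by Cauchy–Schwarz. Hence $\max\{\tau_{\rm hull},\tau^1_{\rm tighter}\}\le\tau^1_{k\text{-loc}}$.

*(ii) The true radius.* If $d$ neurons flip, then (7) gives $d^2/4\le d\sqrt{8\log m}\,\|x_0\|_2$. Thus $\|x_0\|_2>d/(12\sqrt{\log m})$. Points of $B$ satisfy $\|x_0\|_2\le\sqrt d\,\varepsilon/\varepsilon_0$. In the stated range of $\varepsilon$, fewer than $d$ neurons can therefore flip, and $\tau>3d$.

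*(iii) A pseudo-expectation.* Let $\varepsilon\ge\varepsilon_0$. Put $p=1/(1000kd)$ and $\omega^2=p-(1+50d)p^2>0$. Take independent uniform signs $\xi_1,\dots,\xi_d,\zeta_0,\dots,\zeta_m$, and define real random variables

$$x_0=\xi/10,\qquad z_j=p+5p\langle u_j,\xi\rangle+5p\sqrt d\,\zeta_0+\omega\zeta_j,\qquad x_{i,j}=1-2z_j.$$

Let $\tilde{\mathbb E}$ be their expectation on $\mathbb R[x]_2$. Its moments are

$$\begin{gathered}\tilde{\mathbb E}x_0=0,\qquad\tilde{\mathbb E}x_0x_0^\top=I/100,\qquad\tilde{\mathbb E}z_j=\tilde{\mathbb E}z_j^2=p,\qquad\tilde{\mathbb E}z_jx_0=pu_j/2,\\ p_{jl}:=\tilde{\mathbb E}z_jz_l=p^2\big(1+25d+25\langle u_j,u_l\rangle\big)\in[0,51dp^2]\qquad(j\ne l).\end{gathered}\tag{9}$$

So $\tilde{\mathbb E}$ is a pseudo-expectation, and $\tilde{\mathbb E}f=4d-mp=-(A-4)d$.

Fix $K\subseteq[m]$ with $|K|\le k$. We will construct a distribution on $S(\varepsilon_0)$ under which $x_0$ and $(z_j)_{j\in K}$ have the moments (9). Since $S(\varepsilon_0)\subseteq S(\varepsilon)$, this shows that $\tilde{\mathbb E}$ satisfies every constraint of $\tau^1_{k\text{-loc}}$.

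*(iv) Outcomes with flips in $K$.* For each $J\subseteq K$ of size one or two, give probability $P_J$ to the input $y_J$, where

$$P_{\{j,l\}}=p_{jl},\qquad y_{\{j,l\}}=\frac{u_j+u_l}2,$$

$$P_{\{j\}}=p-\sum_{l\in K\setminus\{j\}}p_{jl},\qquad y_{\{j\}}=\frac{u_j}2-\frac1{2P_{\{j\}}}\sum_{l\in K\setminus\{j\}}p_{jl}u_l .$$

We have $\sum_{l\in K\setminus\{j\}}p_{jl}\le0.051p$. Hence $P_{\{j\}}>0$, and the second term of $y_{\{j\}}$ has sup norm below $1/10$. All the $y_J$ thus lie in $[-1,1]^d$.

By (8), $\langle u_j,y_J\rangle\ge0.4d$ for $j\in J$, and $\langle u_j,y_J\rangle\le0.15d$ for $j\notin J$. So $y_J$ flips exactly the neurons in $J$. Moreover,

$$\sum_{J\ni j}P_J=p,\qquad\sum_{J\ni j}P_Jy_J=pu_j/2.$$

All moments involving some $z_j$, $j\in K$, are therefore correct, provided the remaining probability causes no flips.

*(v) Outcomes without flips.* Put

$$\pi=\sum_JP_J\le kp=\frac1{1000d},\qquad h=\sum_JP_Jy_J,\qquad C=100\Big(\sum_JP_Jy_Jy_J^\top+\frac{hh^\top}{1-\pi}\Big).$$

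The entries of $C$ have modulus at most $100\pi/(1-\pi)\le1/(5d)$, so $\|C\|_{\infty\to\infty}\le1/5$. The binomial series gives a symmetric matrix $M$ with $M^2=I-C$ and $\|M\|_{\infty\to\infty}\le5/4$. With the remaining probability $1-\pi$, choose

$$x_0=-\frac h{1-\pi}+\frac{M\xi}{10\sqrt{1-\pi}}.$$

This vector has sup norm below $1/4$, so it flips no neuron. The overall mean of $x_0$ is $h-h=0$, and its overall second moment is $(C+M^2)/100=I/100$. All inputs used lie in $[-1,1]^d$, hence in the ball of radius $\varepsilon_0$ for either norm. ∎

### A.2 Validity and comparison of the bounds

*Proof of Theorem 4.1(i).*

*The polytopes.* For $i=1$, the threshold inequality of $P_{ij}^\sigma$ is $\sigma s_{ij}\ge0$. For $i\ge2$, it is $\sigma\langle w_{ij},y\rangle\ge t$, where $t$ is the least integer with $t\ge-\sigma b_{ij}$ and $t\equiv\|w_{ij}\|_1\pmod2$. This inequality selects the correct sign vectors.

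It also creates no fractional vertex. At a vertex, all coordinates but at most one are $\pm1$. If the remaining coordinate is determined by the threshold equation, then parity makes it an odd integer, hence $\pm1$.

*Validity.* Constraints (2)–(4) hold on $S(\varepsilon)$. For (6), fix a point of $S(\varepsilon)$ and a layer, and let $J=\{j\in N:z_j=1\}$. If $J$ is empty, take $\alpha=0$.

Otherwise, let $g=\sum_{l\in J}\alpha_la_l$ be the point of least Euclidean norm in $\operatorname{conv}\{a_l:l\in J\}$, written as a convex combination. Put $\alpha_l=0$ outside $J$. By (5), $\langle g,v\rangle\ge1$. Since $\|v\|_2\le1$, we get $\|g\|_2\ge1$. Minimality of $g$ then gives $\langle a_j,g\rangle\ge\|g\|_2^2\ge1$ for $j\in J$. Therefore

$$\sum_l\alpha_l\big(2\langle a_j,a_l\rangle-1\big)_+\ge2\langle a_j,g\rangle-1\ge1=z_j\qquad(j\in J).$$

For $j\in N\setminus J$ the inequality in (6) is trivial. Evaluation at any point of $S(\varepsilon)$ is thus feasible, and $\tau^1_{\rm sv}\le\tau$.

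*Sparsity.* Each monomial in the constraints and the objective is a constant, a variable, a square, or a product of variables from consecutive layers. It therefore belongs to one of the subsets in Section 2.3.

Adjoin the constant monomial to every subset. By the running intersection property, the resulting pattern is chordal and each of its cliques lies in one subset. A partial symmetric matrix with chordal pattern and positive semidefinite clique submatrices has a positive semidefinite completion (Grone et al., 1984). Every sparse solution thus extends to a dense one of the same value. The converse follows by restriction.

*Comparison.* Since (2) is imposed, $\tau^1_{\rm sv}\ge\tau^1_{\rm tighter}$. Summing the first inequality of (2) over $\sigma$ gives $\tau^1_{\rm tighter}\ge\tau^1$.

For a feasible $\tilde{\mathbb E}$ and a neuron $(i,j)$, put

$$\lambda_\sigma=\tfrac12\tilde{\mathbb E}[1+\sigma x_{i,j}]=\tfrac14\tilde{\mathbb E}(1+\sigma x_{i,j})^2\geq 0,\qquad y_\sigma=\tfrac12\tilde{\mathbb E}[(1+\sigma x_{i,j})x_{i-1}].$$

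If $\lambda_\sigma=0$, then $y_\sigma=0$ by Cauchy–Schwarz. Otherwise (3) gives $y_\sigma/\lambda_\sigma\in P^\sigma_{ij}$. Hence

$$\tilde{\mathbb E}(x_{i-1},x_{i,j})=\sum_{\sigma:\lambda_\sigma>0}\lambda_\sigma\,(y_\sigma/\lambda_\sigma,\sigma)\in\operatorname{conv}\Gamma_{ij}.$$

Also $\tilde{\mathbb E}x_0\in B$. As $f$ is affine, $\tau^1_{\rm sv}\ge\tau_{\rm hull}\ge\tau_{\rm LP}$. ∎

### A.3 Rounding a solution to an attack

Fix a layer and a feasible pair $(\tilde{\mathbb E},\alpha)$. Write $p_j=\tilde{\mathbb E}z_j=\tilde{\mathbb E}z_j^2\in[0,1]$ and $X=\tilde{\mathbb E}vv^\top$.

For $\Sigma\succeq0$, let $|\Sigma|_*$ be $d\max_l\Sigma_{ll}$ in the cube case and $\operatorname{tr}\Sigma$ otherwise. This quantity is subadditive, and

$$|aa^\top|_*=\|a\|_*^2,\qquad|I|_*=d,\qquad|X|_*\le1.$$

The last inequality follows from $\tilde{\mathbb E}g_B\ge0$ or from (4).

**Lemma A.2.** *Suppose that $\beta_j>0$ and $p_j>0$. Then $a_j^\top Xa_j\ge p_j$. If moreover $j\notin N$, then*

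$$\|a_j\|_2^2\ge\max\{\nu\|a_j\|_*^2,\ \|a_j\|_*\}.\tag{10}$$

*Proof.* Use (5) and the first constraint of (2) with $\sigma=-\bar x_{i,j}$. Together with Cauchy–Schwarz, they give

$$p_j\le\tilde{\mathbb E}[z_j\langle a_j,v\rangle]\le\sqrt{p_j}\,\sqrt{a_j^\top Xa_j}.\tag{11}$$

This proves the first claim. In the Euclidean case, (10) follows from $\|a_j\|_2>\rho\ge1$.

In the cube case, $a_j$ has at least $\nu d$ nonzero entries, all of modulus $t=\|a_j\|_*/\sqrt d$. Thus $\|a_j\|_2^2\ge\nu\|a_j\|_*^2$. The box inequalities in (3) give $|\tilde{\mathbb E}z_jv_l|\le p_j/\sqrt d$. The first inequality of (11) then forces $\|a_j\|_1\ge\sqrt d$. Hence $\|a_j\|_2^2=t\|a_j\|_1\ge\|a_j\|_*$. ∎

The central step is to construct a random covariance matrix whose size is always bounded.

**Lemma A.3.** *There is a random matrix $\Sigma\succ0$ that always satisfies $|\Sigma|_*\le75\rho^2$, and such that*

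$$\mathbb P[a_j^\top\Sigma a_j\ge1]\ge p_j\qquad\text{whenever }\beta_j>0.$$

*Proof.* All indices below have positive margin $\beta$. Call $j$ *light* if $0<p_j<1/(4\rho^2)$. A light index has $4p_j<1$. If $\rho^6=m/\nu^2$, let $F$ be the set of light indices outside $N$. Otherwise let $F=\emptyset$.

*(i) Construction.* Take independent uniform variables $U_l$ on $(0,1)$, and set

$$\theta_l=\begin{cases}\min\{2,\ 8\alpha_l/U_l\}&\text{if }l\in N,\\ \|a_l\|_2^{-2}\,\mathbf 1[U_l\le4p_l]&\text{if }l\in F,\\0&\text{otherwise,}\end{cases}\qquad T_l=\theta_l^2\|a_l\|_*^2 .$$

For $l\in N$, we have $T_l\le4\rho^2$ and

$$\mathbb ET_l\le\rho^2\int_0^22t\cdot\frac{8\alpha_l}t\,dt=32\alpha_l\rho^2 .$$

For $l\in F$, inequality (10) and $\|a_l\|_*>\rho$ give $T_l\le\min\{1,(\nu\rho)^{-2}\}$. So if $F\neq\emptyset$,

$$\sum_{l\in F}\mathbb ET_l\le m\,\rho^{-2}(\nu\rho)^{-2}=\rho^2.$$

Altogether,

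$$T_l\le4\rho^2\ \text{ for all }l,\qquad\sum_l\mathbb ET_l\le33\rho^2.\tag{12}$$

Let $\mathcal G$ be the event $\sum_lT_l\le70\rho^2$, and define

$$\Sigma=4\rho^2X+\frac{\rho^2}dI+\mathbf 1_{\mathcal G}\sum_l\theta_l^2a_la_l^\top .$$

Then $\Sigma\succ0$ and $|\Sigma|_*\le(4+1+70)\rho^2$.

*(ii) Indices covered by the first two terms.* If $p_j=0$, there is nothing to prove. If $p_j\ge1/(4\rho^2)$, Lemma A.2 gives $a_j^\top\Sigma a_j\ge4\rho^2p_j\ge1$.

Suppose $j$ is light and $j\notin N\cup F$. Then $\rho^6\ne m/\nu^2$, so $\rho^4=d/\nu$ or $\rho^3=d$. In either case, (10) gives

$$\|a_j\|_2^2\ge\max\{\nu\rho^2,\rho\}\ge d/\rho^2.$$

The second term of $\Sigma$ then yields $a_j^\top\Sigma a_j\ge1$.

*(iii) The remaining indices.* Let $j\in N\cup F$ be light. Consider the independent events $\mathcal A_l=\{\theta_l\langle a_j,a_l\rangle\ge1\}$. We claim that $\sum_l\mathbb P[\mathcal A_l]\ge4p_j$.

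If $j\in F$, then $\mathbb P[\mathcal A_j]=4p_j$. If $j\in N$, consider any $l\in N$ with $\langle a_j,a_l\rangle>\frac12$. Truncating $\theta_l$ at $2$ does not affect $\mathcal A_l$, so

$$\mathbb P[\mathcal A_l]=\min\{1,8\alpha_l\langle a_j,a_l\rangle\}\ge\min\big\{1,\ 4\alpha_l(2\langle a_j,a_l\rangle-1)_+\big\}.$$

The other indices $l$ contribute nothing to (6). Summing and using (6) gives $\sum_l\mathbb P[\mathcal A_l]\ge\min\{1,4p_j\}=4p_j$, as claimed.

By independence, and since $1-e^{-t}\ge t/2$ on $[0,1]$,

$$\mathbb P\Big[\bigcup_l\mathcal A_l\Big]\ge1-e^{-4p_j}\ge2p_j.\tag{13}$$

*(iv) Accounting for $\mathcal G$.* Condition on $l$ being the first index for which $\mathcal A_l$ occurs, assuming this has positive probability. For $l'>l$, the law of $T_{l'}$ is unchanged.

For $l'<l$, the variable $\theta_{l'}$ is conditioned on the complement of $\mathcal A_{l'}$. This complement is either certain or of the form $\{\theta_{l'}<t\}$. Since $T_{l'}$ increases with $\theta_{l'}$, its expectation does not increase.

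By (12) and Markov's inequality, $\sum_{l'\ne l}T_{l'}\le66\rho^2$ with conditional probability at least $\frac12$. As $T_l\le4\rho^2$, the event $\mathcal G$ then holds. Summing over $l$ and using (13),

$$\mathbb P\Big[\mathcal G\cap\bigcup_l\mathcal A_l\Big]\ge p_j.$$

On this event, the third term of $\Sigma$ gives $a_j^\top\Sigma a_j\ge1$. ∎

*Proof of Theorem 4.2.* Draw $\Sigma$ as in Lemma A.3, and then draw $g\sim\mathcal N(0,\Sigma)$. We have

$$\mathbb E\big[\|g\|_*^2\mid\Sigma\big]\le\kappa^2|\Sigma|_*\le75\kappa^2\rho^2.$$

The first inequality is an identity in the Euclidean case. In the cube case, it follows by integrating

$$\mathbb P\big[\|g\|_*^2>t|\Sigma|_*\mid\Sigma\big]\le\min\{1,2de^{-t/2}\}.$$

Set $V=g/\eta$ if $\|g\|_*\le9\kappa\rho/\sqrt\eta$, and $V=0$ otherwise. Then $\|V\|_*\le R_i$. Given $\Sigma$, the law of $V$ is symmetric, and the second case has probability at most $\eta$ by Markov's inequality.

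Suppose $\beta_j>0$. Given any $\Sigma$ with $a_j^\top\Sigma a_j\ge1$, the bound on the Gaussian density shows that $|\langle a_j,g\rangle|\le\eta$ has probability at most $\eta$. Thus $|\langle a_j,V\rangle|>1$ has conditional probability at least $1-2\eta$. Symmetry and Lemma A.3 give

$$\mathbb P[\langle a_j,V\rangle>1]\ge(\tfrac12-\eta)p_j.$$

By (5), this is the claim for $\sigma=-\bar x_{i,j}$. For $\sigma=\bar x_{i,j}$, symmetry gives $\mathbb P[\langle a_j,V\rangle<1]\ge\frac12$, which suffices.

Finally, suppose $\beta_j=0$. Since $\Sigma\succ0$ and $w_{ij}\ne0$, the quantity $\langle w_{ij},V\rangle$ is nonzero with probability at least $1-\eta$. Each strict sign then has probability at least $(1-\eta)/2$. ∎

*Proof of Theorem 4.1(ii).* For suitable $c_j\ge0$ and signs $\sigma_j$,

$$f_{\max}-f=\sum_jc_j\,\frac{1+\sigma_jx_{1,j}}2.$$

Take any feasible $\tilde{\mathbb E}$ and apply Theorem 4.2 with $i=1$. A forward pass $x$ from $\bar x_0+r_0V$ lies in $S(R_1\varepsilon)$. Hence

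$$f_{\max}-\tau(R_1\varepsilon)\ge\mathbb E[f_{\max}-f(x)]\ge(\tfrac12-\eta)\big(f_{\max}-\tilde{\mathbb E}f\big).$$

Optimizing over $\tilde{\mathbb E}$ and using part (i) finishes the proof. ∎

*Proof of Corollary 4.3.* The hull inclusion in Appendix A.2 gives $\tilde{\mathbb E}x_i=\tilde{\mathbb E}x_{i-1}$ for the copying layers. Replacing $x_L$ by $x_1$ in $f$ therefore changes neither $\tau$ nor $\tau^1_{\rm sv}$.

Take $\eta=1/6$. Since $\nu=1$, we have $R_1\le133\kappa d^{1/4}$. For the stated $\varepsilon$, Theorem 3.1 gives $\tau(R_1\varepsilon)>3d$. As $f_{\max}=4d$, Theorem 4.1(ii) yields $\frac13(4d-\tau^1_{\rm sv,cs})<d$. ∎

### A.4 Hardness reductions

*Proof of Theorem 5.1.* Given $u_1,\dots,u_m\in\{-1,1\}^d$ and $\beta>0$, consider the layer $s_{1j}=\beta-\langle u_j,x_0\rangle$, with $\bar x_0=0$ and $f=-\sum_jz_j$. Then $f_{\max}=0$ and $\tau=-\Phi$, where

$$\Phi(\varepsilon)=\max_{\|y\|_q\le\varepsilon}\#\{j:\langle u_j,y\rangle\ge\beta\}.$$

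A bound of quality $(c,R)$ satisfies

$$\Phi(\varepsilon)\le-\hat\tau(\varepsilon)\le\Phi(R\varepsilon)/c.\tag{14}$$

*(a)* Planted cliques have been used in a similar way for certifying restricted isometries (Wang et al., 2016). To cover both norms, we flatten the planted direction with the randomized Hadamard transform of Ailon and Chazelle (2009).

Take a planted clique instance with rows $e_1,\dots,e_m$ and parameters

$$m=d^3,\qquad K=\lceil d^{5/4}\rceil,\qquad K'=t^2,\qquad t=\lfloor d^{1/4-\gamma/2}\rfloor.$$

Append independent uniform columns so that $d$ becomes a power of $4$. This changes $d$ by at most a constant factor. Let $\Lambda=\log_2d$ and $Q=HD/\sqrt d$, where $H$ is the Walsh–Hadamard matrix and $D$ is a diagonal matrix of independent uniform signs. The matrix $Q$ is orthogonal.

For any fixed vector $y$, Hoeffding's inequality gives

$$\mathbb P\big[\|Qy\|_\infty>\Lambda\|y\|_2/\sqrt d\big]\le2d\exp(-\Lambda^2/2).\tag{15}$$

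So with probability $1-o(1)$, all rows satisfy $\|Qe_j\|_\infty\le\Lambda$. If this fails, answer arbitrarily. Otherwise, draw $u_j\in\{-1,1\}^d$ with conditionally independent entries and mean $Qe_j/\Lambda$. Put

$$\beta=\frac{t^2}{2\Lambda},\qquad\varepsilon=\Lambda t\,d^{1/q-1/2}.$$

In the planted case, let $T$ be the set of planted columns and let $y=Q\mathbf 1_T$. Then $\|y\|_2=t$, and (15) gives $\|y\|_q\le\varepsilon$ with probability $1-o(1)$. For a planted row, $\langle u_j,y\rangle$ has conditional mean $t^2/\Lambda=2\beta$. By Hoeffding's inequality, it is below $\beta$ with probability at most $\exp(-t^2/(8\Lambda^2))$. A union bound gives $\Phi(\varepsilon)\ge K$ with probability $1-o(1)$.

In the uniform case, apply Lemma A.1 to the $e_j$, and conditionally to the vectors $u_j-Qe_j/\Lambda$. With probability $1-o(1)$,

$$\Big\|\sum_{j\in J}u_j\Big\|_2\le2d\sqrt{8\log m}\qquad\text{whenever }|J|=d.$$

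The ball of radius $R\varepsilon$ lies in the Euclidean ball of radius $R\Lambda t$. So $\Phi(R\varepsilon)\ge d$ would imply $d\beta\le2d\sqrt{8\log m}\,R\Lambda t$, that is,

$$t\le4\Lambda^2R\sqrt{8\log m}.$$

For $R=d^{1/4-\gamma}$ and large $d$, this is false. Hence $\Phi(R\varepsilon)<d$.

Since $K>d/c$ for large $d$, inequality (14) distinguishes the two cases, contrary to the conjecture.

*(b)* Given points $e_j\in\{-1,1\}^{d-1}$ with labels $\sigma_j$, put $u_j=\sigma_j(e_j,-1)$, $\beta=1$ and $\varepsilon=d\cdot d!$. The radius has polynomial bit length.

Suppose a halfspace classifies a set $J$ of at least $(1-\gamma)m$ points correctly. After slightly moving its threshold and rescaling, we obtain a solution of $\langle u_j,y\rangle\ge1$ for $j\in J$. By Cramer's rule, this system has a solution with $\|y\|_\infty\le d!$. Hence $\Phi(\varepsilon)\ge(1-\gamma)m$.

Conversely, any $y$ defines a halfspace that correctly classifies every point with $\langle u_j,y\rangle\ge1$. On negative instances, therefore, $\Phi\le(\frac12+\gamma)m$ at every radius. If $c>\frac12$, choose $\gamma$ with $c(1-\gamma)>\frac12+\gamma$. Then (14) decides an NP-hard problem.

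*(c)* Use the instances from (b) with $\gamma=1/8$. Add a second layer consisting of one neuron, with

$$s_{21}=\sum_jx_{1,j}+m/2=2\Big(\frac{3m}4-\sum_jz_j\Big).$$

Copy this neuron through any further layers, and take $f=x_{L,1}$. On positive instances, $\hat\tau\le\tau(\varepsilon)=-1$. On negative instances, $\tau=1=f_{\max}$ at every radius, so quality $(c,R)$ forces $\hat\tau\ge1$. The sign of $\hat\tau$ again decides an NP-hard problem. ∎
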